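# Function Estimation by Sigmoidal Networks with Bounded Weights: The Dependence on the Width

Claude

*Autonomous unpublished manuscript*

## Summary

We study how many samples the best empirical network with $l$ sigmoidal hidden nodes, $d$ inputs and weights in $[-A,A]$ needs to come within $\epsilon$ of the best network of the same size. For an $L$-Lipschitz cost, the best known coefficient of $L^2A^2/\epsilon^2$ grows as $l^2$. We lower it for the square error and for every other smooth, strongly convex cost. For any monotone activation it becomes $l^{2-1/d}$. For nodes $\tanh(\gamma z)$ it becomes $m^{2-1/d}$, where $m=\min\{l,\max(1,\gamma A)^d\}$, so it stays bounded as the width grows. For the square error and large target ranges, we prove lower bounds with the same exponents for all estimators with values in the class.

## 1 Introduction

Let $X_1,\dots,X_n$ be iid with an unknown distribution $P$ on $[0,1]^d$, labelled by an unknown function $f:[0,1]^d\to[-K,K]$. Let $\mathcal F_A$ be the class of networks with one hidden layer of $l$ nodes and weights in $[-A,A]$. Their values lie in $[-B,B]$, where $B=lA$. A cost $\Theta(x,u)$ defines
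$$I(g)=\int\Theta(x,g(x))\,dP,\qquad \hat I(g)=\frac1n\sum_{i=1}^n\Theta(X_i,g(X_i)),$$
with minimizers $f_w^*$ and $\hat f_w$ in the class. We seek sample sizes that ensure
$$P^n[I(\hat f_w)-I(f_w^*)>\epsilon]\le\delta. \tag{1.1}$$

For costs that are $L$-Lipschitz in $u$, the main theorem of Rao, Protopopescu and Qiao [19, Theorem 4.1] gives a size of order
$$\frac{L^2l^2A^2}{\epsilon^2}\Big(ld\ln\frac{lAL}{\epsilon}+\ln\frac1\delta\Big).$$
(We include the factor $L^2$, which appears in the remark following their theorem.) Rademacher averages [3] improve this to
$$\frac{L^2l^2A^2}{\epsilon^2}\Big(d+\ln\frac1\delta\Big). \tag{1.2}$$
To our knowledge, $l^2$ is the best known dependence on the width as $\epsilon\to0$, even for the square error and $\tanh$ nodes. For the absolute error it is optimal (see the remark ending Section 5), so any further progress must use more about the cost.

We assume throughout that $\Theta(x,\cdot)$ is $L$-Lipschitz on $[-B,B]$ and that, for some $\mu>0$, $\kappa\ge1$ and all $u,v$ in this interval,
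$$\frac\mu4(u-v)^2\le\Theta(x,u)+\Theta(x,v)-2\Theta\Big(x,\frac{u+v}2\Big)\le\frac{\kappa\mu}4(u-v)^2. \tag{1.3}$$
The square error $(f(x)-u)^2$ has $\mu=2$, $\kappa=1$ and $L=2(K+B)$. We do not assume that $f$ is close to the class. Our bounds rest on two properties of networks.

(a) **Exchange Property.** Two networks can trade half of their hidden nodes, and the results are again networks. This forces two nearly optimal networks to be close whenever each splits into nearly equal halves.

(b) **Balancing Property.** Every network has a split for which the difference of the halves lies in, or near, a fixed set of small Gaussian width.

The results compare with earlier work as follows.

(a) For every monotone activation, Theorem 4.1 multiplies (1.2) by a factor of order $\max\{l^{-1/d},(\epsilon/\mu B^2)^{1/(d+1)}\}$, for fixed $\kappa$ and $\delta$. Its constant is absolute.

(b) For $\tanh(\gamma z)$, Theorem 4.2 removes $l$ from the coefficient of $L^2A^2/\epsilon^2$. As in [19, Theorem 4.2], the bound is governed by $\gamma$.

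(c) Lee, Bartlett and Williamson [13, 14] and Mendelson [17] obtained rates faster than $\epsilon^{-2}$ by passing to the convex hull, which makes the width grow with $1/\epsilon$. The star estimator, analysed in [15], is also faster but leaves the class. Here the estimator and the width are those of [19].

(d) That nonconvexity forces the order $\epsilon^{-2}$ goes back to [14]. Theorem 5.1 determines the exponents of $l$ and $\gamma A$ in its coefficient.

(e) Approximate convexity of wide networks has been studied through the Shapley–Folkman lemma [5, 8], and its relation to vector balancing is discussed in [9]. The exponent $1/(2d)$ below is familiar from approximation theory [16, 20]. We have not found the exchange inequality (Lemma 4.1), or its use for sample sizes, in earlier work.

The gains concern wide networks in fixed dimension; the factor $l^{-1/d}$ is small only when $l$ is exponential in $d$. For the square error, $L$ itself depends on $B$, in our bounds as in the earlier ones. We do not claim optimality when $K$ is small compared with $B$.

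Section 2 collects notation and known tools. Section 3 establishes the balancing estimates, Section 4 derives the sample sizes, and Section 5 proves the lower bounds.

## 2 Preliminaries

Let $\sigma:\mathbb R\to[-1,1]$ be nondecreasing, and let
$$\mathcal H=\{a\sigma(b^Tx+t):|a|\le1,\ (b,t)\in[-A,A]^{d+1}\}$$
be the set of *units*. Then $\mathcal F_A=\{A(h_1+\dots+h_l):h_j\in\mathcal H\}$. It is contained in $B\mathcal K$, where $\mathcal K$ is the convex hull of $\mathcal H$. When $\sigma(z)=\tanh(\gamma z)$ we write $\mathcal F_A^\gamma$ and put $s=\max(1,\gamma A)$. As in [19], we assume measurability and the existence of minimizers.

We write $\mathcal E(g)=I(g)-I(f_w^*)$. The norm of $L^2(Q)$ is $\|\cdot\|_Q$, with the subscript omitted for $Q=P$, and $P_n$ is the empirical measure. Positive constants $c,C$ may change between occurrences and are absolute unless otherwise indicated. Taking $u=-v=B$ in (1.3) gives
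$$\mu B\le2L. \tag{2.1}$$

The *Gaussian width* of $S\subset L^2(Q)$ is $\Gamma_Q(S)=E\sup_{g\in S}G(g)$, where $G$ is the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle_Q$. It is subadditive over sums of sets. By Cauchy–Schwarz,
$$\Gamma_Q\Big(\Big\{\sum a_i\phi_i:\sum a_i^2\le1\Big\}\Big)\le\Big(\sum\|\phi_i\|_Q^2\Big)^{1/2}. \tag{2.2}$$
We use the following known results.

**(T1)** (Banaszczyk [1].) If finitely many vectors $v_j$ lie in the unit ball of a Euclidean space and $q$ is a positive semidefinite quadratic form, there are signs $\varepsilon_j$ with $q(\sum\varepsilon_jv_j)\le\operatorname{tr}q$.

**(T2)** (Haussler [11], in the form given in [18].) Let a family of sets have VC-dimension $V$ and growth function $\Pi$. A subfamily whose pairwise symmetric differences have probability at least $\theta\in(0,1]$ has at most $2\Pi(\lceil CV/\theta\rceil)$ members.

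**(T3)** (Gaussian inequalities [6, 12].) The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák). A $\lambda$-Lipschitz map between subsets of Hilbert spaces multiplies Gaussian width by at most $\lambda$ (Sudakov–Fernique). By concentration, a standard Gaussian vector has expected distance at most $\sqrt{2N}$ from any set of measure at least $e^{-N}$.

**(T4)** (Symmetrization, contraction and Talagrand's inequality [6, Chapters 11–12].) Let $\phi(x,\cdot)$ be $L$-Lipschitz, let $g_0\in S$, and put $Y=\sup_{g\in S}(P-P_n)[\phi(\cdot,g)-\phi(\cdot,g_0)]$. Then $EY\le CLn^{-1/2}E\Gamma_{P_n}(S)$. With probability at least $1-e^{-y}$,
$$Y\le2EY+CL\Big(\sqrt{y/n}\,\sup_{S}\|g-g_0\|+(y/n)\sup_S\|g-g_0\|_\infty\Big).$$

## 3 Balancing Properties of Neural Networks

An *imbalance* of a network $g=A\sum h_j$ is a function $D=A\sum\varepsilon_jh_j$, where exactly $\lceil l/2\rceil$ of the signs $\varepsilon_j$ are positive.

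We call the class *$(W,\rho,R)$-balanced* if for every $P$ there is a set $\mathcal D\subset L^2(P)$ with $\Gamma_P(\mathcal D)\le W$ such that each network has an imbalance of norm at most $R$ within distance $\rho$ of a point of $\mathcal D$.

We say that it has *local parameters* $(\omega,N)$ if, for all finitely supported $Q$ and all $t\ge0$,
$$\Gamma_Q(\{h\in\mathcal K:\|h\|_Q\le t\})\le\omega+t\sqrt N.$$

To find imbalances we pair the nodes. Put $v_j=A(h_{2j-1}-h_{2j})$, and add a last vector $Ah_l$ if $l$ is odd. These *paired differences* belong to $2A\mathcal K$. Each of their signed sums is an imbalance or the negative of one.

**Lemma 3.1** *For $k\ge0$, let $q_k$ be a positive semidefinite form of trace at most $N_k$ on a Euclidean space $E_k$. Let $p_k>0$ with $\sum p_k\le1$. Given finitely many sequences $v_j=(v_j^k)_k$ with $v_j^k\in E_k$ and $|v_j^k|\le\eta_k$, there are signs such that, for all $k$,*
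$$q_k\Big(\sum_j\varepsilon_jv_j^k\Big)\le N_k\eta_k^2/p_k^2.$$

**Proof:** Give the direct sum the squared norm $\sum p_k|v^k|^2/\eta_k^2$. The $v_j$ lie in its unit ball. Relative to this norm, the form $\sum p_k^2q_k(v^k)/(N_k\eta_k^2)$ has trace at most $\sum p_k\le1$. Apply (T1) on the span of the $v_j$. □

### 3.1 Monotone Activations

**Lemma 3.2** *The class $\mathcal F_A$ is balanced with*
$$W=CAl^{1-1/(2d)},\qquad\rho=CAl^{1/2-1/(2d)},\qquad R=CA\sqrt l.$$
*For every real $N\ge1$ it has local parameters $(C\sqrt d\,N^{-1/(2d)},\,CN)$.*

**Proof:** Let $\mathcal S$ consist of the $\pm1$-valued functions that equal $1$ exactly on an open or closed halfspace, together with the two constants. Since
$$\sigma(z)=\tfrac12\int_{-1}^1(2\cdot1_{\{\sigma(z)>y\}}-1)\,dy,$$
every member of $\mathcal K$ is an average of members of $\mathcal S$. Halfspaces have VC-dimension $d+1$ and growth function $\Pi(k)\le2(ek/d)^d$ for $k\ge d$ [7]. By (T2), their $\theta$-packing numbers are at most $(C/\theta)^d$. Hence, in any $L^2(Q)$ and for any $N\ge1$,
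$$\mathcal S\text{ has a net of size at most }N\text{ and radius }CN^{-1/(2d)}. \tag{3.1}$$

*Balancing.* Let $J=\lceil\log_2l\rceil$ and $V_0=\{0\}$. Let $V_k\subset L^2(P)$ be the span of the nets (3.1) for $N=1,2,\dots,2^{k-1}$. By averaging, every member of $\mathcal K$ is within $C2^{-k/(2d)}$ of $V_k$. In particular, $\mathcal K$ is totally bounded.

For $k<J$ put $E_k=V_{k+1}\ominus V_k$. Given a network, let $E_J$ be the span of the projections of its paired differences on $V_J^\perp$. Then $\dim E_k\le2^k$ for all $k\le J$. Apply Lemma 3.1 with
$$q_k=\|\cdot\|^2,\qquad N_k=2^k,\qquad\eta_k=CA2^{-k/(2d)},\qquad p_k=\tfrac12(1+J-k)^{-2}.$$
It gives an imbalance whose component in $E_k$ has norm at most
$$\beta_k=CA(1+J-k)^22^{k/2-k/(2d)}.$$
Let $\mathcal D$ be the sum, over $k<J$, of the balls of radius $\beta_k$ in $E_k$. This set does not depend on the network. By (2.2), its width is at most $\sum2^{k/2}\beta_k\le CAl^{1-1/(2d)}$. We may take $\rho=\beta_J$ and $R=\sum\beta_k\le CA\sqrt l$.

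*Local parameters.* We use Talagrand's chaining estimate for small balls [21], keeping track of $d$; see [10] for its use with convex hulls. Let $Q$ be finitely supported and put $\eta=N^{-1/(2d)}$. For each integer $k$ with $N4^{dk}\ge1$, take a net of size at most $N4^{dk}$ from (3.1). Link each of its points to a nearest point of the preceding net, or to $0$ at the first level. Links at level $k$ have length at most $C_1\eta2^{-k}$. Since $\mathcal S$ is finite in $L^2(Q)$, each of its members is a finite sum of links, at most one from each level.

Put $t_k=4^k$ for $k\le0$ and $t_k=2\sqrt{dk}$ for $k\ge1$. Let $\Omega$ be the set of $z\in L^2(Q)$ such that $|\langle z,v\rangle_Q|\le C_1\eta2^{-k}t_k$ for every $k$ and every link $v$ at level $k$. Summing over levels gives
$$\langle z,h\rangle_Q\le C\sqrt d\,\eta\qquad(z\in\Omega,\ h\in\mathcal K).$$
A standard normal variable $\xi$ satisfies $\Pr(|\xi|\le t)\ge t/4$ for $t\le1$, and $\Pr(|\xi|>t)\le e^{-t^2/2}$. So Šidák's inequality gives, for a standard Gaussian vector $G$,
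$$-\ln\Pr(G\in\Omega)\le N\sum_{k\le0}4^{dk}(1-k)\ln4+2N\sum_{k\ge1}(4/e^2)^{dk}\le CN.$$
Thus $E\operatorname{dist}(G,\Omega)\le\sqrt{CN}$. Finally, $\langle G,h\rangle_Q\le C\sqrt d\,\eta+t\operatorname{dist}(G,\Omega)$ whenever $h\in\mathcal K$ and $\|h\|_Q\le t$. □

### 3.2 Hyperbolic Tangent Activations

Substitute $x_i=(1+\cos\theta_i)/2$, and let $|\cdot|$ denote the $L^2$ norm for uniformly distributed $\theta$. The normalized products $\prod_i\cos(\nu_i\theta_i)$ form an orthonormal basis of polynomials in $x$, each bounded by $2^{d/2}$. Let $E_0$ be the constants. For $k\ge1$, let $E_k$ be the span of the products with $2^{k-1}\le\max_i\nu_i<2^k$. Then $\dim(E_0+\dots+E_k)=2^{kd}$.

**Lemma 3.3** *For $\sigma(z)=\tanh(\gamma z)$, the component in $E_k$ of any $h\in\mathcal K$ satisfies*
$$|h^k|\le C\sqrt d\,2^{-k/2}e^{-2^k/(12s)}.$$
*In particular, $\sum_kh^k$ converges uniformly to $h$.*

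**Proof:** It suffices to treat a unit with $a=1$. With all other variables fixed, it has the form $u(\theta)=\tanh(\beta\cos\theta+t)$, where $|\beta|\le s/2$. It is monotone on each half period, so $\int_0^{2\pi}|u'|\le4$.

For $|\operatorname{Im}\theta|\le1/s$ we have $|\operatorname{Im}(\beta\cos\theta)|\le\frac12\sinh1<\pi/4$, and hence $|u(\theta)|\le1$. Cauchy's estimate gives $\|u^{(p)}\|_\infty\le(ps)^p$. For odd $p$, integration by parts shows that the Fourier coefficients $c_\xi$ of $u$ satisfy
$$\sum_\xi|\xi|^{p+1}|c_\xi|^2=\frac1{2\pi}\Big|\int_0^{2\pi}u'u^{(p)}\Big|\le(ps)^p.$$
It follows that, for integers $M\ge1$,
$$\sum_{|\xi|\ge M}|c_\xi|^2\le CM^{-1}e^{-M/(es)}.$$
Indeed, for $M\ge es$ take the largest odd $p\le M/(es)$, and for $M<es$ use $|c_\xi|\le1/|\xi|$. Now take $M=2^{k-1}$, integrate over the other variables, and sum over the $d$ coordinates. The case $k=0$ is immediate. □

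**Lemma 3.4** *The class $\mathcal F_A^\gamma$ is balanced with*
$$W=C_dAs^{d-1/2},\qquad\rho=0,\qquad R=C_dAs^{d/2}.$$
*For every $y\ge1$ it has local parameters $(C_ds^{d/2}e^{-y},\,(48sy)^d)$.*

**Proof:** By (2.2), the $|\cdot|$-unit ball of $E_k$ has Gaussian width at most $C_d2^{kd/2}$ in every $L^2(Q)$. Also, the form $q_k=|\cdot|^2+\|\cdot\|_P^2$ has trace at most $C_d2^{kd}$ on $(E_k,|\cdot|)$.

Put $J=\lceil\log_2s\rceil$ and $p_k=\frac14(1+|k-J|)^{-2}$. Lemmas 3.1 and 3.3 give every network an imbalance $D$ with
$$\max(|D^k|,\|D^k\|_P)\le\beta_k=C_dA(1+|k-J|)^22^{k(d-1)/2}e^{-2^k/(12s)}.$$
Take $\mathcal D=\{\sum v^k:v^k\in E_k,\ |v^k|\le\beta_k\}$. Its width is at most $C_d\sum2^{kd/2}\beta_k\le C_dAs^{d-1/2}$. Moreover, $\|D\|_P\le\sum\beta_k\le C_dAs^{d/2}$.

For the local parameters, choose $J'$ with $24sy\le2^{J'}<48sy$. Project orthogonally in $L^2(Q)$ onto $E_0+\dots+E_{J'}$. The projections of the functions $h\in\mathcal K$ with $\|h\|_Q\le t$ have width at most $t2^{J'd/2}$. The remainders are the images of the tails $\sum_{k>J'}h^k$ under the complementary projection. Their width is therefore at most
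$$C_d\sum_{k>J'}2^{kd/2}e^{-2^k/(12s)}\le C_ds^{d/2}e^{-y}.\qquad\square$$

## 4 Function Estimation

We begin with the exchange property. It shows that the set of nearly optimal networks is, up to a small error, a Lipschitz image of a set of imbalances.

**Lemma 4.1** *If networks $g,g'$ have imbalances $D,D'$, then*
$$\|g-g'\|^2\le\kappa\|D-D'\|^2+\frac4\mu\big(\mathcal E(g)+\mathcal E(g')\big).$$

**Proof:** Join the positively signed nodes of $g$ to the negatively signed nodes of $g'$, and form a second network from the remaining nodes. Each has exactly $l$ nodes, and they compute
$$g_\pm=\frac{g+g'}2\pm\frac{D-D'}2.$$
The two inequalities in (1.3) give
$$\begin{aligned}2I(f_w^*)\le I(g_+)+I(g_-)&\le2I\Big(\frac{g+g'}2\Big)+\frac{\kappa\mu}4\|D-D'\|^2\\&\le I(g)+I(g')-\frac\mu4\|g-g'\|^2+\frac{\kappa\mu}4\|D-D'\|^2.\qquad\square\end{aligned}$$

The next lemma combines this inequality with the standard localization scheme (see [2]).

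**Lemma 4.2** *Suppose the class is $(W,\rho,R)$-balanced and has local parameters $(\omega,N)$. There is an absolute constant $C_0$ such that (1.1) holds whenever*
$$n\ge\frac{C_0L^2}{\epsilon^2}\Big[\kappa W^2+B^2\omega^2+\Big(\kappa\rho^2+\frac\epsilon\mu\Big)N+\Big(\kappa R^2+\frac\epsilon\mu\Big)\ln\frac2\delta\Big]. \tag{4.1}$$

**Proof:** Fix $j\ge1$ and put
$$S=\{g:\mathcal E(g)\le2^j\epsilon\},\qquad r^2=\kappa\rho^2+2^j\epsilon/\mu.$$
For each network $g$, choose $\tilde D_g\in\mathcal D$ within $\rho$ of an imbalance of norm at most $R$. For $g,g'\in S$, Lemma 4.1 gives
$$\|g-g'\|\le\sqrt\kappa\,\|\tilde D_g-\tilde D_{g'}\|+4r,\qquad\|g-g'\|^2\le4\kappa R^2+2^{j+3}\epsilon/\mu. \tag{4.2}$$
Let $S_0$ be a maximal subset of $S$ with pairwise distances greater than $8r$. Then
$$\|g-g'\|\le2\sqrt\kappa\,\|\tilde D_g-\tilde D_{g'}\|\qquad(g,g'\in S_0). \tag{4.3}$$
Moreover, $S\subset S_0+\mathcal G$, where $\mathcal G=\{u\in2B\mathcal K:\|u\|\le8r\}$.

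We next pass to the empirical norm. Let $Z=\sup_{u\in\mathcal G}\|u\|_{P_n}$. The local parameters give
$$\Gamma_{P_n}(\mathcal G)\le2B\omega+Z\sqrt N.$$
Apply (T4) to $\phi(u)=-u^2$ on $[-2B,2B]$. This yields
$$(EZ)^2\le64r^2+CBn^{-1/2}(B\omega+\sqrt N\,EZ),$$
and hence $(EZ)^2\le C(r^2+B^2\omega/\sqrt n+B^2N/n)$. By (4.1) and (2.1),
$$B^2\omega/\sqrt n\le B\epsilon/L\le2\epsilon/\mu,\qquad B^2N/n\le B^2\mu\epsilon/L^2\le4\epsilon/\mu.$$
Therefore $EZ\le Cr$.

For distinct $g,g'\in S_0$, the function $8r(g-g')/\|g-g'\|$ lies in $\mathcal G$. Together with (4.3), this gives
$$\|g-g'\|_{P_n}\le\frac{Z\sqrt\kappa}{4r}\|\tilde D_g-\tilde D_{g'}\|_P.$$
By the Sudakov–Fernique inequality, $\Gamma_{P_n}(S_0)\le Z\sqrt\kappa\,W/(4r)$. Adding the width of $\mathcal G$ and taking expectations, we obtain
$$E\Gamma_{P_n}(S)\le C(\sqrt\kappa\,W+B\omega+r\sqrt N). \tag{4.4}$$

Now let $Y_j=\sup_{g\in S}[(I-\hat I)(g)-(I-\hat I)(f_w^*)]$. Apply (T4) with $y=\ln(2^j/\delta)\le2^j\ln(2/\delta)$. By (4.4), (4.2) and (2.1), with probability at least $1-2^{-j}\delta$,
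$$Y_j\le\frac{CL}{\sqrt n}\Big(\sqrt\kappa\,W+B\omega+r\sqrt N+\sqrt{(\kappa R^2+2^j\epsilon/\mu)y}\Big)+\frac{CL^2y}{\mu n}\le\frac{C2^j\epsilon}{\sqrt{C_0}}.$$
For large $C_0$ we thus have $Y_j\le2^{j-1}\epsilon$ for all $j$, with probability at least $1-\delta$. On the other hand, if $2^{j-1}\epsilon<\mathcal E(\hat f_w)\le2^j\epsilon$, then $\hat I(\hat f_w)\le\hat I(f_w^*)$ implies $Y_j>2^{j-1}\epsilon$. □

**Theorem 4.1** *Let $\sigma:\mathbb R\to[-1,1]$ be nondecreasing, and let the cost be $L$-Lipschitz and satisfy (1.3). The best empirical network in $\mathcal F_A$ satisfies (1.1) for every sample of size at least*
$$C\left\{\frac{L^2A^2}{\epsilon^2}\Big[(d+\kappa)\,l^{2-1/d}+\kappa l\ln\frac2\delta\Big]+\frac{L^2}{\mu\epsilon}\Big[\Big(\frac{d\mu B^2}\epsilon\Big)^{d/(d+1)}+\ln\frac2\delta\Big]\right\},$$
*where $C$ is an absolute constant.*

**Proof:** Put $N_0=(d\mu B^2/\epsilon)^{d/(d+1)}$, and use Lemma 3.2 with $N=\min\{l,\max(1,N_0)\}$. Then
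$$W^2+\rho^2N\le CA^2l^{2-1/d},$$
$$B^2\omega^2\le CdB^2(l^{-1/d}+N_0^{-1/d})=C(dA^2l^{2-1/d}+N_0\epsilon/\mu).$$
Substitute these bounds, $N\le1+N_0$ and $R^2\le CA^2l$ in (4.1). □

**Remark:** The proof does not use the bound on the hidden weights $b$ and $t$.

**Theorem 4.2** *Let the cost be as in Theorem 4.1, and let $s=\max(1,\gamma A)$. The best empirical network in $\mathcal F_A^\gamma$ satisfies (1.1) for every sample of size at least*
$$C_d\left\{\frac{\kappa L^2A^2}{\epsilon^2}\Big[s^{2d-1}+s^d\ln\frac2\delta\Big]+\frac{L^2}{\mu\epsilon}\Big[s^d\ln^d\Big(e+\frac{\mu B^2}\epsilon\Big)+\ln\frac2\delta\Big]\right\}.$$

**Proof:** Use Lemma 3.4 with $y=\ln(e+\mu B^2/\epsilon)$. Then $B^2\omega^2\le C_ds^d\epsilon/\mu$, and Lemma 4.2 gives the result. □

## 5 Lower Bounds

In this section the cost is the square error and $s=\gamma A\ge1$. We absorb $\gamma$ into the hidden weights, so the units are $a\tanh(b^Tx+t)$ with $|a|\le1$ and $(b,t)\in[-s,s]^{d+1}$.

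Let $n^*$ be the least sample size for which some possibly randomized estimator with values in $\mathcal F_A^\gamma$ satisfies (1.1) for all $P$ and all $f:[0,1]^d\to[-K,K]$. We assume $\delta\le1/4$. As in [14], the difficulty comes from networks that are equally good or nearly so. Here we construct a whole cube of them.

**Lemma 5.1** *Let $g_\zeta=\bar g+\sum_{i=1}^M\zeta_iu_i$ be a network for every $\zeta\in\{\pm1\}^M$, and suppose that*
$$\tfrac12v\sum a_i^2\le\Big\|\sum a_iu_i\Big\|^2\le2v\sum a_i^2\qquad(a\in\mathbb R^M).$$
*Let $\epsilon\le Mv/64$, and let a bounded function $y_0$ satisfy*
$$\|g_\zeta-y_0\|^2\le\inf_{g\in\mathcal F_A^\gamma}\|g-y_0\|^2+\epsilon\qquad\text{for all }\zeta. \tag{5.1}$$
*If $K\ge2\max(B,\|y_0\|_\infty)$, then $n^*\ge cK^2M^2v/\epsilon^2$. For $M=1$ this bound may be multiplied by $\ln(1/\delta)$. For $\epsilon=Mv/64$, condition (5.1) is unnecessary and one may take $y_0=0$.*

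**Proof:** We first pass to random labels $Y=\pm K$ by a standard argument (compare [4]). Suppose that $X$ has no atoms, and draw a large pool of iid pairs $(X,Y)$. The pool defines a deterministic target and a uniform input distribution. As its size tends to infinity, $n$ draws from it contain no repetition with probability tending to one. Its costs also converge to the expected costs, uniformly over the compact class $\mathcal F_A^\gamma$. So an estimator satisfying (1.1) has accuracy $3\epsilon/2$ and confidence $1-\delta$ for random labels. Atoms are removed by an arbitrarily small random perturbation of $X$ inside the cube. Since the class is equicontinuous, we obtain accuracy $2\epsilon$ for every $P$.

Put $\tau=64\epsilon/(Mv)$, and let the labels have conditional mean $y_\zeta=(1-\tau)y_0+\tau g_\zeta$. Up to a constant, the expected cost of $g$ is
$$(1-\tau)\|g-y_0\|^2+\tau\|g-g_\zeta\|^2.$$
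By (5.1), accuracy $2\epsilon$ implies $\|g-g_\zeta\|^2\le3\epsilon/\tau$. The vertex $g_{\hat\zeta}$ nearest to $g$ then has $\|g_{\hat\zeta}-g_\zeta\|^2\le12\epsilon/\tau$. Hence $\hat\zeta$ has at most $6\epsilon/(\tau v)<M/8$ wrong signs.

The expected number of wrong signs is therefore at most $\frac34\cdot\frac M8+\frac M4=\frac{11M}{32}$. Assouad's lemma [22] bounds its maximum over $\zeta$ from below by $\frac M2(1-V)$, where $V$ is the largest total variation distance between the sample laws at adjacent vertices. Thus $V\ge5/16$.

Since $|y_\zeta|\le K/2$, the Kullback–Leibler divergence between these laws is at most $Cn\tau^2v/K^2$. Pinsker's inequality gives $n\ge cK^2/(\tau^2v)$, as required. For $M=1$, the sign is recovered with probability at least $1-\delta$. This forces a divergence of at least $(1-2\delta)\ln\frac{1-\delta}\delta\ge c\ln(1/\delta)$. □

To obtain (5.1), we choose $y_0$ so that it penalizes all units outside a finite set $\mathcal H_0\subset\mathcal H$. Write $\mathcal F_0=\{A(h_1+\dots+h_l):h_j\in\mathcal H_0\}$.

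**Lemma 5.2** *Suppose that $\|g-\bar g\|\ge\lambda>0$ for all $g\in\mathcal F_0$. Let $\iota\ge0$, and let a bounded function $\varphi$ satisfy*
$$\langle\varphi,h-\bar g/B\rangle\le\iota-\operatorname{dist}(h,\mathcal H_0)\qquad(h\in\mathcal H). \tag{5.2}$$
*Put $y_0=\bar g+\lambda\varphi$. If $\bar g+U$ and $\bar g-U$ are networks, then*
$$\|\bar g+U-y_0\|^2\le\inf_{g\in\mathcal F_A^\gamma}\|g-y_0\|^2+\|U\|^2-\lambda^2+4\lambda B\iota.$$

**Proof:** For $g=A\sum h_j$, put $t=A\sum\operatorname{dist}(h_j,\mathcal H_0)$. Then
$$\begin{aligned}\|g-y_0\|^2-\lambda^2\|\varphi\|^2&=\|g-\bar g\|^2-2\lambda\langle\varphi,g-\bar g\rangle\\&\ge(\lambda-t)_+^2+2\lambda t-2\lambda B\iota\ \ge\ \lambda^2-2\lambda B\iota.\end{aligned}$$
Summing (5.2) over the nodes of $\bar g-U$ gives $\langle\varphi,U\rangle\ge-B\iota$. So at $g=\bar g+U$ the left side is at most $\|U\|^2+2\lambda B\iota$. □

**Lemma 5.3** *Let $P$ be absolutely continuous. Suppose that all units in $\mathcal H_0$ have $a=1$ and $b_1=s$, and that $\bar h=\bar g/B$ lies in their convex hull. Then for every $\iota>0$ some bounded $\varphi$ satisfies (5.2).*

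**Proof:** Let $\pi$ be a probability measure on the parameters with $\int a\tanh(b^Tx+t)\,d\pi=\bar h$ in $L^2(P)$. We claim that its units belong to $\mathcal H_0$ almost surely. By analyticity, the identity holds on all of $\mathbb R^d$. By oddness, we may assume $b_1\ge0$.

Write $x=(x_1,x')$ and $b=(b_1,b')$. Fix $x'$ and let $x_1\to\infty$. The nonnegative functions $e^{2sx_1}(1-a\tanh(b^Tx+t))$ have bounded $\pi$-integrals, and they tend to infinity unless $a=1$ and $b_1=s$. By Fatou's lemma, $a=1$ and $b_1=s$ almost surely.

The expansion $\tanh z=1+2\sum_{k\ge1}(-1)^ke^{-2kz}$, for $z>0$, now shows that $\bar h$ determines all moments of the bounded variable $e^{-2(b'^Tx'+t)}$. It thus determines the law of $b'^Tx'+t$ for every $x'$, and hence the law of $(b',t)$. This proves the claim.

Consider the closed convex hull of $\{(h,\operatorname{dist}(h,\mathcal H_0)):h\in\mathcal H\}$ in $L^2(P)\times\mathbb R$. It is compact and consists of barycenters of such pairs. It contains $(\bar h,0)$ and, by the claim, misses the ray $\{\bar h\}\times[\iota/2,\infty)$. Separate the two sets strictly, by a functional that is larger on the ray. Its coefficient on $\mathbb R$ must be positive, so we normalize it to $1$. This gives (5.2) with $\iota/2$ and some $\varphi\in L^2(P)$. Approximate $\varphi$ within $\iota/4$ by a bounded function. □

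Nearly orthogonal ridge functions were used for entropy lower bounds in [16, 20]. We also need property (iii) below, which says that no network in $\mathcal F_0$ is much closer to the center of the cube than its vertices are.

**Lemma 5.4** *Fix an even $r\ge d+2$, and let constants depend on $d$ and $r$. Let $R\ge1$, and let $q\ge1$ be an integer with $4dRq\le s$ and $2^rq^d\le l$. Put $M=q^d$ and $\eta=CR^{1-r}$, and assume $\eta\le1/2$. There are $P,\mathcal H_0,\bar g$ as in Lemma 5.3, functions $u_1,\dots,u_M$, and a number $v\asymp A^2/(Rq)$ such that:*

*(i) $(1-\eta)v\sum a_i^2\le\|\sum a_iu_i\|^2\le(1+\eta)v\sum a_i^2$ for all $a\in\mathbb R^M$;*

*(ii) each $u_i$ is a network with $2^r$ nodes, and $\bar g+\sum\zeta_iu_i\in\mathcal F_0$ for all signs $\zeta_i$;*

*(iii) $\|g-\bar g\|^2\ge(1-\eta)Mv$ for all $g\in\mathcal F_0$.*

**Proof:** *One variable.* For $0<\theta\le1/r$, let $\Delta F(z)=F(z+\theta)-F(z)$ and $e_p=\theta^{-p}\Delta^p\tanh$. For $1\le p\le2r$ we have $|e_p(z)|\le Ce^{-2|z|}$, uniformly in $\theta$. Put
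$$\mathcal X=\operatorname{span}(e_0,\dots,e_r),\qquad\mathcal Y=\operatorname{span}(e_r,\dots,e_{2r}).$$
The $e_p$ are linearly independent, since distinct shifts of $\tanh$ have distinct poles. Let $|F|$ be the Euclidean norm of the coefficients of $F$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb R)$. For $F\in\mathcal X$, define $F^\sharp\in\mathcal Y$ by requiring $\int F^\sharp\psi=\int F\psi$ for all $\psi\in\mathcal Y$.

Take $F=\sum a_pe_p$ and $\psi=\sum a_pe_{p+r}$, so that $\|\psi\|_2\le C|F|$. As $\theta\to0$, the quadratic form $\int F\psi$ converges to
$$\pm\int\Big(\sum_{p=0}^ra_p\tanh^{(p+r/2)}\Big)^2.$$
The limit is definite, because the derivatives have poles of distinct orders. Hence $\|F^\sharp\|_2\ge c_0|F|$ for all small $\theta$, with $c_0$ independent of $\theta$. Fix such a $\theta$ that also satisfies $\theta\|e_r\|_2\le2c_0$, and put $\psi_0=\frac12\Delta^r\tanh$. We claim that
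$$\|F^\sharp\|_2\ge\|\psi_0\|_2\quad\text{for }F\in\psi_0+\sum_{p=0}^r\mathbb Z\tanh(\cdot+p\theta). \tag{5.3}$$
Such an $F$ equals $\sum_{p<r}n_p\theta^pe_p+(n_r+\frac12)\theta^re_r$ with integers $n_p$. If $n_p\ne0$ for some $p<r$, then $\|F^\sharp\|_2\ge c_0\theta^{r-1}\ge\|\psi_0\|_2$. Otherwise $F^\sharp=F$ is an odd multiple of $\psi_0$. This proves (5.3).

*The construction.* Put $T=2dRq$ and $z=sx_1-T$. Under $P$, let $z$ be uniform on $[-T,T]$. Let $x'$ be independent of $z$, with a fixed smooth density $\varrho$ compactly supported in $(0,1)^{d-1}$; for $d=1$ it is absent. For $i=(k,j)\in\{1,\dots,q\}\times\{1,\dots,q\}^{d-1}$, put
$$z_i=z+R(k+j^Tx'),\qquad u_i=A\psi_0(z_i),\qquad v=\frac{A^2\|\psi_0\|_2^2}{2T}.$$
Let $\mathcal H_0=\{\tanh(z_i+p\theta):0\le p\le r\}$, over all $i$. These units are admissible because $2T\le s$. Choose any $h_0\in\mathcal H_0$ and put
$$\bar g=\frac A2\sum_i\sum_{p=0}^r\binom rp\tanh(z_i+p\theta)+A(l-2^{r-1}M)h_0.$$
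Adding $\pm u_i$ keeps either the even or the odd values of $p$, with multiplicities $\binom rp$. This proves (ii).

*Near orthogonality.* Let $F\in\mathcal X+\mathcal Y$ and $\psi\in\mathcal Y$, with $|F|=|\psi|=1$. Put $\phi(y)=\int F(z+y)\psi(z)\,dz$. Write $\psi=\Delta^{r-1}\chi$ with $\chi\in\operatorname{span}(e_1,\dots,e_{r+1})$, and move one difference onto $F$. Then $\phi$ is the correlation of two functions that are $O(e^{-2|z|})$, one of which is $\Delta^{r-2}\chi$. Consequently
$$|\phi(y)|\le Ce^{-|y|},\qquad|\hat\phi(\xi)|\le C|\xi|^{r-2},\qquad\hat\phi\in L^1.$$
Now write $(k,j)=i-i'$. Since $|z_{i'}-z|\le T/2$,
$$2T\langle F(z_i),\psi(z_{i'})\rangle=E\,\phi(R(k+j^Tx'))+O(e^{-T}).$$
Suppose $i\ne i'$. If $|k|\ge2|j|_1$, the expectation is $O(e^{-R|i-i'|_1/3})$. Otherwise $|j|_1\ge|i-i'|_1/3$, and Fourier inversion bounds its absolute value by
$$C\int|\xi|^{r-2}|\hat\varrho(R\xi j)|\,d\xi\le C(R|i-i'|_1)^{1-r}.$$
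Since $r-1>d$ and $q^de^{-T}\le e^{-R}$, these error bounds have row and column sums $O(R^{1-r})$. By Schur's test, for all $F_i\in\mathcal X+\mathcal Y$ and $\psi_i\in\mathcal Y$,
$$\Big|2T\Big\langle\sum F_i(z_i),\sum\psi_i(z_i)\Big\rangle-\sum\int F_i\psi_i\Big|\le CR^{1-r}\Big(\sum|F_i|^2\sum|\psi_i|^2\Big)^{1/2}. \tag{5.4}$$
Taking $F_i=\psi_i=a_i\psi_0$ proves (i).

For $g\in\mathcal F_0$, property (ii) shows that $g-\bar g=A\sum F_i(z_i)$ with every $F_i$ as in (5.3). Put $G=A\sum F_i^\sharp(z_i)$. By (5.4) and the bound $|F_i|+|F_i^\sharp|\le C\|F_i^\sharp\|_2$,
$$\|g-\bar g\|^2\ge2\langle g-\bar g,G\rangle-\|G\|^2\ge(1-CR^{1-r})\frac{A^2}{2T}\sum\|F_i^\sharp\|_2^2.$$
Now (5.3) gives (iii). □

**Theorem 5.1** *Let $s=\gamma A\ge1$ and $\delta\le1/4$. Put*
$$m=\min(l,s^d),\qquad\epsilon_0=A^2m^{1-1/d},\qquad N=\min\{m,(B^2/\epsilon)^{d/(d+1)}\}.$$

*(a) If $\epsilon\le A^2/1000$ and $K\ge2B+C_sA$, then $n^*\ge cK^2A^2\epsilon^{-2}\ln(1/\delta)$.*

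*(b) For every $\alpha>0$ there is $c_{d,\alpha}>0$ such that, if $\epsilon\le c_{d,\alpha}\epsilon_0$ and $K\ge K_0(d,l,A,\gamma,\epsilon,\alpha)$, then*
$$n^*\ge c_{d,\alpha}\frac{K^2A^2m^{2-1/d}}{\epsilon^2}\Big(\frac\epsilon{\epsilon_0}\Big)^\alpha.$$

*(c) If $\epsilon\le B^2/128$ and $K\ge2B$, then $n^*\ge c_dK^2N/\epsilon$.*

**Proof:** (a) Let $P$ be uniform on the points $0,\theta,1$ of the first coordinate axis, and let $\mathcal H_0$ consist of $h_\pm(x)=\tanh(s\pm sx_1)$. On this axis define
$$\Lambda(h)=-h(1)+c_\theta\,\frac{h(\theta)-h(0)}\theta,$$
choosing $c_\theta$ so that $\Lambda(h_+)=\Lambda(h_-)$. As $\theta\to0$, the function $b\mapsto\Lambda(\tanh(s+bx_1))$ converges in $C^1[-s,s]$ to
$$-\tanh(s+b)+b\tanh(2s)/(2s).$$
The limit is strictly convex and has equal values at the endpoints. So, for a small fixed $\theta$,
$$\Lambda(\tanh(s+bx_1))\le\Lambda(h_\pm)-c_s(s-|b|).$$
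A general unit is $h=a\tanh(bx_1+t)$, where we may take $a\ge0$. It satisfies
$$h_\pm(0)-h(0)\ge c_s[(1-a)+(s-t)].$$
Units are Lipschitz in their parameters. Hence a sufficiently large $C_s$ makes $\Lambda'(h)=\Lambda(h)+C_sh(0)$ satisfy
$$\Lambda'(h)\le\Lambda'(h_\pm)-c_s\operatorname{dist}(h,\mathcal H_0).$$

Put $\bar g=A((l-\frac12)h_++\frac12h_-)$ and $u=A(h_+-h_-)/2$. A multiple of $\Lambda'$ gives (5.2) with $\iota=0$ and $\|\varphi\|_\infty\le C_s$. The members of $\mathcal F_0-\bar g$ are odd multiples of $u$. Thus Lemma 5.2 with $\lambda=\|u\|\le A$ gives (5.1), with $\|y_0\|_\infty\le B+C_sA$. Apply Lemma 5.1 with $M=1$ and $v=\|u\|^2\ge A^2\tanh^2(2)/12$.

(b) Choose an even $r\ge d+2$ with $2d/(r-1)\le\alpha$. Put
$$R=(\epsilon_0/\epsilon)^{1/(r-1)},\qquad q=\lfloor m^{1/d}/(4dR)\rfloor.$$
By decreasing $c_{d,\alpha}$ we may assume that $R$ is large. If $q=0$, then $m^{2-1/d}R^{-2d}\le C$ and $\epsilon\le CR^{d-r}A^2$, so (a) suffices.

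If $q\ge1$, Lemma 5.4 applies and
$$Mv\asymp\epsilon R^{r-1-d},\qquad\eta Mv\le C\epsilon R^{-d},\qquad M^2v\asymp A^2m^{2-1/d}R^{-2d}.$$
In particular, $Mv\ge64\epsilon$ and $2\eta Mv\le\epsilon/2$. Lemmas 5.2 and 5.3, with $\lambda^2=(1-\eta)Mv$ and $\iota=\epsilon/(8\lambda B)$, give (5.1). The bound follows from Lemma 5.1, since $R^{-2d}\ge(\epsilon/\epsilon_0)^\alpha$.

(c) Fix $r$ and $R$, depending only on $d$, so that $\eta\le1/2$. Put $q=\lfloor c_1N^{1/d}\rfloor$ with $c_1=c_1(d)$ small. If $q=0$, apply the last clause of Lemma 5.1 to the constant networks $\pm8\sqrt\epsilon$.

Otherwise use Lemma 5.4 and put $k=\lfloor l/(2^rM)\rfloor$. For $0<t\le k$, all functions $t\sum\zeta_iu_i$ are networks. For small $c_1$ we have $k^2Mv\ge c_dB^2q^{-d-1}\ge64\epsilon$. Choose $t$ with $t^2Mv=64\epsilon$. The last clause of Lemma 5.1 then gives $n^*\ge cK^2M/\epsilon$. □

**Corollary 5.1** *Let $\delta=1/4$, $\epsilon\le B^2/128$ and $\alpha>0$, and put*
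$$\Psi=\frac{A^2m^{2-1/d}}{\epsilon^2}+\frac N\epsilon.$$
*For all sufficiently large $K$,*
$$c_{d,\alpha}K^2\Psi\,(\epsilon/B^2)^\alpha\le n^*\le C_dK^2\Psi\,\ln^d(B^2/\epsilon),$$
*and the best empirical network attains the upper bound.*

**Proof:** For $\epsilon\le c_{d,\alpha}\epsilon_0$, the lower bound follows from parts (b) and (c), since $\epsilon_0\le B^2$. For larger $\epsilon$ we have
$$m\epsilon_0/\epsilon\le C_{d,\alpha}\min\{m,m(\epsilon_0/\epsilon)^{d/(d+1)}\}\le C_{d,\alpha}N,$$
so (c) suffices.

For the upper bound, note that $L\le4K$. Put $y=A^2l^{1-1/d}/\epsilon$, so that $ly^{d/(d+1)}=(B^2/\epsilon)^{d/(d+1)}$. The size in Theorem 4.1 is at most $C_dK^2l(y+y^{d/(d+1)})/\epsilon$. This is at most $C_dK^2\Psi$ if $m=l$. The same holds if $N<m$, because then $y<1$. In the remaining case $N=m=s^d$, and Theorem 4.2 applies. □

**Remark:** The threshold $K_0$ in part (b) comes from a separation argument and is not explicit. We do not know whether one can take $\alpha=0$, or $K_0$ of order $B$. Part (a) has neither loss. For fixed $d$ and $\gamma A\ge1$ and for $K\ge2B+C_sA$, it combines with Theorem 4.2 to give
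$$n^*\asymp K^2A^2\epsilon^{-2}\ln(1/\delta)\qquad(\epsilon\to0),$$
with constants independent of $l$.

**Remark:** The Lipschitz condition alone allows no improvement of the factor $l^2$. Take the absolute error, with $K\ge B$ and $\epsilon\le B/6$. Let the labels $\pm K$ be independent of $X$, with mean $\pm\beta K$, where $\beta=3\epsilon/B$. The expected cost of $g$ is $K\mp\beta\int g\,dP$. The constants $\pm B\tanh1$ are networks, so accuracy $2\epsilon$ reveals the sign of the mean. This requires $c\beta^{-2}$ samples, which is of order $l^2A^2/\epsilon^2$. The reduction in Lemma 5.1 transfers the bound to deterministic targets.
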